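\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym,array,fullpage}

\newcommand{\model}{{\mathcal M}}
\newcommand{\expo}{{\mathcal E}}
\newcommand{\redundancy}{{\mathcal R}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\qed\end{trivlist}}

\begin{document}
\title{Error Exponents of Prequential Plug-in Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the probability that prequential MDL rejects the true exponential family tends to zero. Let the data come from a member $P$ of the family, and let the rival hypothesis be another member $Q$. Bayesian codes attain Stein's exponent $D(Q\|P)$. We show that the best exponent for a plug-in code, over all consistent estimators, is a R\'enyi divergence whose order is set by the shape of the natural parameter space. For the geometric and exponential families, and for normal families with unknown variance, it is zero. For the prequential maximum likelihood code we find the exact subexponential rates: minus the logarithm of the error probability grows like $n/\ln n$ in the geometric family and like $\sqrt{n\ln n}$ in the exponential family. When choosing between the Poisson and geometric models, on Poisson data with a large mean, this code has about half the exponent of the Bayesian code.
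\end{abstract}

\section{Introduction}\label{sec:intro}
A prequential plug-in code \cite{Dawid84,Rissanen84} describes each outcome using the member of a model $\model$ that was estimated from the earlier outcomes. Gr\"unwald and de Rooij \cite{GR05} proved that, with the maximum likelihood (ML) estimator, such a code has expected redundancy $\frac c2\ln n$ in one-parameter exponential families, where $c$ can differ from $1$ if the model is wrong. On this basis, and on the basis of experiments, they suggested that plug-in codes are worse at model selection than Bayesian codes. They noted that their theorem does not prove this.

When the hypotheses are separated, the true one leads by a number of nats that is linear in $n$. The exponential rate of the error probability is therefore insensitive to shifts of order $\ln n$. It depends on a different question: \emph{how likely is a plug-in code to lose a linear number of nats?} We answer this question. Such losses turn out to be likely enough to lower the error exponent, and often to make it zero. They are incurred by the code for the \emph{correct} model, for which $c=1$.

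\paragraph{Relevance} The answer has three consequences.
\begin{description}
\item[1. For data compression] Plug-in and Bayesian codelengths can agree in expectation up to a constant, while every exponential moment of their difference is infinite.
\item[2. For model selection] The suggestion of \cite{GR05} holds at the level of exponents, also in the Poisson-versus-geometric problem that prompted it.
\item[3. Theoretical] Predictors that must stay inside the model are weaker than unrestricted ones even without misspecification. The gap is determined by the symmetry of the natural parameter space.
\end{description}

\paragraph{Contents} Section~\ref{sec:informal} explains the main result and reviews earlier work. Section~\ref{sec:formal} states it, together with the exact rates for the ML code. Section~\ref{sec:redundancy} gives a version for redundancy, Section~\ref{sec:variations} treats related codes, and Section~\ref{sec:consequences} treats the Poisson and geometric models. The proofs are in Sections~\ref{sec:proof}--\ref{sec:mlproofs}.

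\section{Main Result, Informally}\label{sec:informal}
Let $\model$ be an exponential family with natural parameter space $\Theta$, and let $P\ne Q$ be members with parameters $\theta_P$ and $\theta_Q$. The outcomes $Z_1,Z_2,\ldots$ are i.i.d.\ $\sim P$. To decide between $\{Q\}$ and $\model$, MDL compares the codelength $L_Q=-\ln Q$ with the length $L_U$ of a universal code $U$ for $\model$. We study the error probability and the \emph{error exponent},
\begin{equation}\label{eq:beta}
\beta_n:=P\big(L_U(Z^n)\ge L_Q(Z^n)\big),\qquad
\expo_U:=\liminf_{n\to\infty}-\frac1n\ln\beta_n .
\end{equation}
No code has an exponent above $D(Q\|P)$, and Bayesian codes attain this value. For $s\ge0$, put
\begin{equation}\label{eq:J}
J(s):=-(1+s)\ln\int P(z)^{1/(1+s)}\,Q(z)^{s/(1+s)}\,dz .
\end{equation}
This is the R\'enyi divergence of order $s/(1+s)$ of $Q$ from $P$. It increases continuously and strictly from $J(0)=0$ to $J(\infty):=D(Q\|P)$. Our main theorem says that the best exponent of a plug-in code is $J(\sigma)$, where
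\begin{equation}\label{eq:sigma}
\sigma=\sigma(P,Q):=\sup\{s\ge0:\ \theta_P+s(\theta_Q-\theta)\in\Theta\ \text{ for all }\theta\in\Theta\}.
\end{equation}
Thus $\sigma$ measures how large a reflected copy of $\Theta$ fits inside $\Theta$. For $Q=P$ it is Minkowski's coefficient of symmetry of $\Theta$ about $\theta_P$ (see \cite{BF08}). Since $\Theta$ is open and convex, there are three cases.
\begin{itemize}
\item If $\Theta=\reals^k$, then $\sigma=\infty$, and a suitable estimator attains Stein's exponent. The ML estimator need not do so.
\item If $\Theta$ contains a ray but not the line through it, then $\sigma=0$, and \emph{no consistent estimator makes the error probability exponentially small}. This covers the geometric, exponential, gamma, beta and Dirichlet families, and the normal families with unknown variance or covariance matrix.
\item Otherwise $\Theta$ is the sum of a bounded set and a proper subspace, and $0<\sigma<\infty$. For a bounded interval $(a,b)$ we get $\sigma=\min\{\frac{\theta_P-a}{b-\theta_Q},\frac{b-\theta_P}{\theta_Q-a}\}$.
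\end{itemize}

\begin{example}\label{ex:exp}\rm
Let $\model$ consist of the exponential distributions, let $P$ have mean $1$, and estimate the mean by $(1+z_1+\dots+z_i)/(1+i)$. With probability of order $1/m!$, the first $m$ outcomes sum to less than $1$, so that the estimate falls below $2/m$. With probability $e^{-y}$, the next outcome exceeds $y$. Coding it then takes at least about $my/2$ nats. If $m$ and $y$ are suitable multiples of $\sqrt n$, this one outcome cancels the entire lead $nD(P\|Q)$ of the true model. The probability of this accident is $\exp(-O(\sqrt n\ln n))$.
\end{example}

\paragraph{Related Work}
De Rooij and Gr\"unwald \cite{RG06} simulated selection between the Poisson and geometric models. They noticed that the log error rate of the plug-in criterion has an unusual slope, with a growing bias towards the geometric model. Gr\"unwald and Kot{\l}owski \cite{GK10} extended the lower bound of \cite{GR05} to all in-model estimators, for almost all values of the mean. They also showed that a slight `squashing' of the ML prediction restores $\frac12\ln n$; see also \cite{KGR10}. Their lower bound concerns the expected codelength under misspecification, and we will see that squashing does not remove the effect studied here.

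For finite alphabets, order estimators based on universal codes are known to attain Stein's exponent \cite{FLN96,GB03}. Plug-in likelihood ratios are also used as test martingales \cite{RS74,WRB20}. The closest work on that side is by Forr\'e \cite{Forre26}, who contrasts the expected growth rate of a test supermartingale with the exponent of its type~II error. There both hypotheses are simple and known, so nothing has to be estimated. We know of no earlier determination of the error exponent of plug-in codes.

Several of our tools are standard: the variational formula for R\'enyi divergence \cite{EH14}, the Bregman identity of Azoury and Warmuth \cite{AW01}, the projection step of online mirror descent, and the change-of-measure argument behind Stein's lemma.

\section{Main Result, Formally}\label{sec:formal}
\paragraph{Notational Conventions}
Codelengths are in nats. We write $z^n$ for $z_1,\ldots,z_n$, and use one symbol for a distribution, its density and its i.i.d.\ extension. A \emph{code} $U$ is a sequence of conditional probability densities $U(z_{i+1}\mid z^i)$. Their product is $U(z^n)$, and $L_U=-\ln U$. The letters $c$ and $C$ denote positive constants that may change between occurrences and depend neither on the sample size nor on the data.

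\paragraph{Exponential Families}
We take $\model=\{M_\theta:\theta\in\Theta\}$ with $M_\theta(z)=e^{\theta\cdot X(z)-\psi(\theta)}h(z)$, and write $X_i=X(Z_i)\in\reals^k$. The family is minimal and regular: $X$ is not confined to a hyperplane, and the set $\Theta$ of all $\theta$ with $\int e^{\theta\cdot X}h<\infty$ is open. We use the following facts \cite{BN78}. The mean $\mu(\theta)=\nabla\psi(\theta)$ maps $\Theta$ diffeomorphically onto the interior $\Theta_\mu$ of the convex hull of the support of $X$. Write $D(\mu\|\nu)$ for the KL divergence between the members with means $\mu$ and $\nu$. As a function of $\mu$, it has gradient $\theta(\mu)-\theta(\nu)$ and Hessian $I(\mu)$, the inverse covariance matrix of $X$.

\begin{definition}[Plug-in codes]
A \emph{plug-in code} has $U(\cdot\mid z^i)=M_{\theta_i}$ for estimators $\theta_i=\theta_i(z^i)\in\Theta$. It is \emph{consistent} if $\theta_i\to\theta$ in $M_\theta$-probability for every $\theta\in\Theta$. The \emph{ML code} of \cite{GR05}, with constants $x_0\in\Theta_\mu$ and $n_0>0$, uses the parameter $\hat\theta_i$ whose mean is
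\[
\hat\mu_i=S_i/t_i,\qquad\text{where}\quad S_i:=n_0x_0+X_1+\dots+X_i,\quad t_i:=n_0+i .
\]
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
Let $\model$ be a minimal regular exponential family.
\begin{itemize}
\item[(a)] Every consistent plug-in code satisfies $\expo_U\le J(\sigma(P,Q))$ for all $P\ne Q$ in $\model$.
\item[(b)] There is a single consistent plug-in code with $\expo_U=J(\sigma(P,Q))$ for all $P\neq Q$ in $\model$.
\end{itemize}
\end{theorem}
The ML code can fall short of this optimum, even when $\sigma=\infty$.

\begin{theorem}\label{thm:ml}
Let $U$ be the ML code, and let $\mu_P,\mu_Q$ be the means of $P,Q$.
\begin{itemize}
\item[(a)] In the normal family with fixed variance, $\expo_U=J(\rho)=\frac{\rho}{1+\rho}D(Q\|P)$, where $\rho$ is the unique zero in $(n_0,n_0+1)$ of
\[
f(s):=\sum_{j=0}^\infty\frac1{(n_0+j+1)(n_0+j-s)} .
\]
\item[(b)] In the Poisson family, $\expo_U=J(1)=(\sqrt{\mu_P}-\sqrt{\mu_Q})^2$ for all $n_0$ and $x_0$.
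\end{itemize}
\end{theorem}
For $n_0=1$ we have $\rho\approx1.46$, so the ML code for a normal mean retains about $59\%$ of Stein's exponent.

When $\sigma=0$, the exponent does not reveal the rate of decay. We find that rate for the ML code under the following condition.

\begin{condition}\label{cond}
We have $k=1$, $\Theta_\mu=(0,\infty)$ and $\Theta=(-\infty,\theta_+)$ with $\theta_+<\infty$. Moreover $\ln P(X\ge y)\sim-\gamma y$ as $y\to\infty$, where $\gamma:=\theta_+-\theta_P$.
\end{condition}
The accident in Example~\ref{ex:exp} has two stages: the estimate undershoots, and then a large outcome arrives. The cost of the first stage, and the least total cost of losing $r$ nats in this way, are
\[
H(K):=-\ln P\Big(\sup_{i\ge0}\,(\theta_P-\hat\theta_i)>K\Big),\qquad
\Gamma(r):=\inf_{K>0}\Big[H(K)+\frac{\gamma r}K\Big].
\]

\begin{theorem}\label{thm:rate}
Under Condition~\ref{cond}, the ML code satisfies
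\[
-\ln\beta_n\sim\Gamma\big(nD(P\|Q)\big),
\]
and $c\sqrt r\le\Gamma(r)=o(r)$ as $r\to\infty$. For negative binomial families with fixed shape, $\Gamma(r)\sim\gamma r/\ln r$. For gamma families with fixed shape, $\Gamma(r)\sim\sqrt{2n_0x_0\gamma\,r\ln r}$.
\end{theorem}
Figure~\ref{fig} collects the results for some standard families.

\begin{figure}[t]
\begin{center}
\setlength{\extrarowheight}{7pt}
\begin{tabular}{l|c|c|}
 & ML code & best plug-in exponent\\ \hline
Bernoulli & $\expo_U=D(Q\|P)$ & $D(Q\|P)$\\
Normal, fixed variance & $\expo_U=\frac\rho{1+\rho}D(Q\|P)$ & $D(Q\|P)$\\
Poisson & $\expo_U=(\sqrt{\mu_P}-\sqrt{\mu_Q})^2$ & $D(Q\|P)$\\
Geometric & $-\ln\beta_n\sim\Delta\ln(1+1/\mu_P)\,n/\ln n$ & $0$\\
Exponential & $-\ln\beta_n\sim\sqrt{(2n_0x_0\Delta/\mu_P)\,n\ln n}$ & $0$\\
Normal, mean $0$ ($X=Z^2$) & $-\ln\beta_n\sim\sqrt{(n_0x_0\Delta/\mu_P)\,n\ln n}$ & $0$\\ \hline
\end{tabular}
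\caption{\label{fig}Decay of the error probability, with $\Delta=D(P\|Q)$. Bayesian codes have exponent $D(Q\|P)$ in every row. In the Bernoulli family the ML code is itself Bayesian.}
\end{center}
\end{figure}

\paragraph{Brief Proof Sketch}
A consistent estimator enters every open subset of $\Theta$ with positive probability, at a time that does not depend on $n$. On the exponential scale this costs nothing. By (\ref{eq:sigma}), the estimator can be put in a position where one further outcome loses $r$ nats with probability about $e^{-\sigma r}$. Now let the rest of the sample look like a sample from $T\in\model$. This has probability about $e^{-nD(T\|P)}$, and leaves a lead of $r=nD(T\|Q)$ to be cancelled. The minimum over $T$ of $D(T\|P)+\sigma D(T\|Q)$ is $J(\sigma)$. For part (b) we construct an estimator for which no cheaper accident exists. It ignores very large outcomes and stays in a slowly growing compact set.

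\section{Error Exponent vs.\ Redundancy}\label{sec:redundancy}
For $T\in\model$ and $s>0$, define the \emph{R\'enyi redundancy}
\[
\redundancy^s_{U,T}(n):=\frac1s\ln E_T\exp\big(s\,[L_U(Z^n)-L_T(Z^n)]\big).
\]
It gives more weight to large excess codelengths than the expected redundancy does. For finite alphabets its minimax value still grows like $\frac k2\ln n$ \cite{YAV18}.

Let $U$ be a Bayesian code, by which we always mean one with a positive continuous prior density. Then
\begin{equation}\label{eq:bayes}
U(z^n)\ge c\,n^{-k/2}\,T(z^n)\qquad\text{for all }n\ge1\text{ and all }z^n .
\end{equation}
To see this, restrict the prior to a ball of radius $\delta n^{-1/2}$ around the parameter of $T$, and apply Jensen's inequality for the uniform distribution on that ball. The terms that are linear in the parameter average to zero, and the rest is $O(1)$. So Bayesian codes have $\redundancy^s_{U,T}(n)\le\frac k2\ln n+O(1)$ for every $s$, and Lemma~\ref{lem:chernoff} below gives them Stein's exponent. For plug-in codes there is a threshold.

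\begin{theorem}\label{thm:renyi}
Let $T\in\model$. If $s>\sigma(T,T)$, every consistent plug-in code has $\redundancy^s_{U,T}(n)=\infty$ for all large $n$. If $0<s<\sigma(T,T)$, the code of Theorem~\ref{thm:main}(b) has $\redundancy^s_{U,T}(n)\le\frac k2\ln n+O(1)$.
\end{theorem}

\section{Variations of Prequential Coding}\label{sec:variations}
\subsection{Predictions Slightly Outside the Model}
The squashed and flattened codes of \cite{GK10,KGR10} multiply the plug-in density by a positive quadratic polynomial in $X$. Theorem~\ref{thm:main}(a) still holds for them. Its proof uses the form of the prediction only through the divergence of $\int e^{\eta\cdot X}h$ for some $\eta$ outside the closure of $\Theta$. Dividing the integrand by a power of a polynomial does not make it converge. If it did, H\"older's inequality would put $(1-\eps)\eta+\eps\theta_P$ in $\Theta$ for every $\eps\in(0,1)$.

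A small correction of the \emph{tails} is enough, however. Let $\bar M$ be the one-outcome marginal of a Bayesian code, and let $\theta_i$ be the estimator of Theorem~\ref{thm:main}(b). The code
\begin{equation}\label{eq:repair}
U'(\cdot\mid z^{i-1}):=\big(1-(i+1)^{-2}\big)M_{\theta_{i-1}}+(i+1)^{-2}\bar M
\end{equation}
has R\'enyi redundancy at most $\frac k2\ln n+O(1)$ for all $s$ and $T$ (Lemma~\ref{lem:code}). It therefore attains Stein's exponent in every family.

\subsection{Composite Rivals}
Replace $\{Q\}$ by a submodel that contains $Q$, with a codelength that is at most $L_Q+o(n)$ uniformly in the data. Examples are the maximized likelihood, BIC, and the Bayesian code of an exponential subfamily. If $\sigma<\infty$, the bound of Theorem~\ref{thm:main}(a) persists, because the errors constructed in Lemma~\ref{lem:damage} have a margin linear in $n$. For instance, the running-MLE test of \cite{WRB20} for a normal mean with unknown variance has type~II error exponent zero, whichever consistent estimator is used. This statement, like all our results, concerns a decision at a fixed sample size. We make no claim about the time at which a likelihood ratio first crosses a threshold.

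\section{Consequences}\label{sec:consequences}
\paragraph{Practical Significance for Model Selection}
We return to the problem of \cite{GR05,RG06}, in which the two models are disjoint and both are equipped with universal codes. Let $p_b$ and $q_b$ be the Poisson and geometric distributions on $\{0,1,\ldots\}$ with mean $b$. Let $P=p_\lambda$, and put
\[
F(s):=\sup_{b>0}\ -\ln E_P\big[(q_b(X)/p_b(X))^s\big],\qquad0\le s<1 .
\]

\begin{theorem}\label{thm:pg}
Let $\beta_n'$ be the $P$-probability that the codelength for the geometric model is at most that for the Poisson model. Then
\[
\lim_{n\to\infty}-\frac1n\ln\beta_n'=\sup_{0\le s<\bar s}F(s),
\]
where $\bar s=1$ if both codes are Bayesian, and $\bar s=\frac12$ if both are ML codes with the same $n_0$ and $x_0$. As $\lambda\to\infty$, these exponents are asymptotic to $\frac12\ln\lambda$ and $\frac14\ln\lambda$, respectively.
\end{theorem}
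So on Poisson data the plug-in exponent is never the larger one. For large $\lambda$, the plug-in criterion needs about twice as many outcomes to reach the same very small error probability. The reason is that a large first outcome $y$ puts the Poisson model behind by $y\ln y$ nats with Bayesian codes, and by $2y\ln y$ nats with ML codes. The direction of this effect agrees with the experiments in \cite{RG06}. We do not claim that it dominates the $\frac c2\ln n$ effect at the small sample sizes used there.

\paragraph{Theoretical Significance}
In \cite{GR05,GK10}, in-model estimators are at a disadvantage because they cannot adapt to a variance that the model gets wrong. Theorem~\ref{thm:main} gives a second reason, which applies when the model is right. An in-model prediction commits to the tails of one member of $\model$, and consistency forces it to commit occasionally to very light ones. Enlarging a one-dimensional model can make this worse. With known variance a normal mean can be tested at Stein's exponent by a plug-in code, but once the variance is also estimated the exponent is zero.

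\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:renyi}}\label{sec:proof}
\paragraph{Preliminaries}
Let $T_s\in\model$ have parameter $\tau_s:=(\theta_P+s\theta_Q)/(1+s)$. From (\ref{eq:J}) we obtain
\begin{equation}\label{eq:tilt}
P\,Q^s=e^{-J(s)}\,T_s^{1+s},\qquad\text{and hence}\qquad J(s)=D(T_s\|P)+sD(T_s\|Q).
\end{equation}
We write $W_n:=L_U(Z^n)-L_Q(Z^n)$. The proof uses Lemmas~\ref{lem:damage}, \ref{lem:chernoff} and~\ref{lem:code} of the next section.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If $\sigma=\infty$, apply Lemma~\ref{lem:damage}(a). Otherwise let $s>s'>\sigma$, and pick $\theta'\in\Theta$ with $\theta_P+s'(\theta_Q-\theta')\notin\Theta$. As $\theta_P$ is an interior point of the convex set $\Theta$, the point $\theta_P+s(\theta_Q-\theta')$ lies outside its closure. The same then holds with $\theta'$ replaced by any point of some neighborhood $O$ of $\theta'$.

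By consistency there is an $m$ with $M_{\theta'}(\theta_m\in O)>0$. All members of $\model$ have the same null sets, so $P(\theta_m\in O)>0$. On this event,
\[
E_P\big[(Q(Z_{m+1})/M_{\theta_m}(Z_{m+1}))^s\bigm| Z^m\big]\ \propto\ \int e^{(\theta_P+s(\theta_Q-\theta_m))\cdot X(z)}h(z)\,dz=\infty .
\]
Hence $E_Pe^{sW_{m+1}}=\infty$, and Lemma~\ref{lem:damage}(c) gives $\expo_U\le J(s)$. Let $s\downarrow\sigma$.

(b) Take the code of Lemma~\ref{lem:code}. We may assume $\sigma>0$. Let $0<s<s'<\sigma$. We first check that $s<\sigma(T_s,T_s)$. For $0<u<s'$ and $\theta\in\Theta$ we can write
\[
\tau_s+u(\tau_s-\theta)=\Big(1-\frac u{s'}\Big)\pi_u+\frac u{s'}\big(\theta_P+s'(\theta_Q-\theta)\big),
\]
where $\pi_u$ does not depend on $\theta$, is continuous in $u$, and equals $\theta_P$ at $u=s$. For $u$ slightly above $s$ we have $\pi_u\in\Theta$, so the right-hand side lies in $\Theta$ for all $\theta$, as required. Lemmas~\ref{lem:code} and~\ref{lem:chernoff} now give $\expo_U\ge J(s)$. Let $s\uparrow\sigma$.
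\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
If $s>\sigma(T,T)$, the argument for (a) with $P=Q=T$ shows that $\redundancy^s_{U,T}(m+1)=\infty$ for some $m$. By Jensen's inequality, $\redundancy^s_{U,T}(n)$ is nondecreasing in $n$. The second claim is part of Lemma~\ref{lem:code}.
\end{proof}

\section{Building Blocks of the Proof}\label{sec:blocks}
\subsection{Results about Arbitrary Codes}
The first lemma shows that a code is unlikely to recover a loss suffered early on.

\begin{lemma}\label{lem:damage}
Let $U$ be any code and let $s>0$.
\begin{itemize}
\item[(a)] $\expo_U\le D(Q\|P)$.
\item[(b)] Suppose that for every $a>0$ there are integers $m_n=o(n)$ with
\[
\limsup_{n\to\infty}\tfrac1n\ln P(W_{m_n}\ge an)\ge-sa .
\]
Then $\expo_U\le J(s)$.
\item[(c)] If $E_Pe^{sW_m}=\infty$ for some $m$, then $\expo_U\le J(s)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The probability $Q(W_n\ge0)$ is at least the total variation distance between the laws of $Z^n$ under $U$ and $Q$. This distance is nondecreasing in $n$, and when it is zero the probability is $1$. So $Q(W_n\ge0)$ stays bounded away from zero. With $Q$-probability tending to $1$ we have $P(Z^n)\ge e^{-n(D(Q\|P)+\eps)}Q(Z^n)$, and the claim follows.

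(b) Put $T=T_s$, $a=D(T\|Q)+3\eps$ and $m=m_n$. Fix a prefix $z^m$ with $W_m\ge an$, and let $Y$ denote the remaining outcomes. Consider the event that
\[
\ln\frac{U(Y\mid z^m)}{T(Y)}\le\eps n,\qquad
\ln\frac{T(Y)}{Q(Y)}\le n\big(D(T\|Q)+\eps\big),\qquad
\ln\frac{T(Y)}{P(Y)}\le n\big(D(T\|P)+\eps\big).
\]
Under $T$, the first inequality fails with probability at most $e^{-\eps n}$, by Markov's inequality. The other two hold with probability tending to $1$. So for large $n$, uniformly in the prefix, the event has $T$-probability at least $\frac12$. The first two inequalities give $W_n\ge\eps n$. The third then gives
\[
\beta_n\ge P(W_n\ge\eps n)\ge\tfrac12\,P(W_m\ge an)\,e^{-n(D(T\|P)+\eps)} .
\]
By (\ref{eq:tilt}), $\expo_U\le J(s)+(1+3s)\eps$.

(c) We have $E_Pe^{sW_m}\le1+\sum_{n\ge0}e^{sa(n+1)}P(W_m\ge an)$. The series diverges, so the hypothesis of (b) holds with $m_n=m$.
\end{proof}

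\begin{lemma}\label{lem:chernoff}
If $\redundancy^s_{U,T_s}(n)=o(n)$, then $\expo_U\ge J(s)$.
\end{lemma}
\begin{proof}
By Markov's inequality and (\ref{eq:tilt}), $\beta_n\le E_Pe^{sW_n}=\exp\big(-nJ(s)+s\redundancy^s_{U,T_s}(n)\big)$.
\end{proof}

\subsection{A Telescoping Identity}
We recall an identity from \cite{AW01}. Let $\theta,\tau\in\Theta$ have means $\mu,\nu$. The function $\ell(y):=(\tau-\theta)\cdot y-\psi(\tau)+\psi(\theta)$ is affine, and on $\Theta_\mu$ it equals $D(y\|\mu)-D(y\|\nu)$. If $t>0$ and $\mu'=(t\mu+y)/(t+1)\in\Theta_\mu$, then $\ell(y)=(t+1)\ell(\mu')-t\ell(\mu)$, that is,
\begin{equation}\label{eq:step}
\ell(y)=(t+1)D(\mu'\|\mu)+tD(\mu\|\nu)-(t+1)D(\mu'\|\nu).
\end{equation}
For the ML code and any $T\in\model$ with mean $\nu$, summation yields
\begin{equation}\label{eq:tele}
L_U(Z^n)-L_T(Z^n)=V_n+n_0D(x_0\|\nu)-t_nD(\hat\mu_n\|\nu),\qquad
V_n:=\sum_{i=1}^nt_iD(\hat\mu_i\|\hat\mu_{i-1}).
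\end{equation}

\subsection{Lemma~\ref{lem:code}: An Optimal Plug-in Code}
In this subsection $t_i=i+1$ and $b_i=i^{1/8}$. The sets
\[
\Theta(j):=\{\theta:\ |\theta|\le j,\ \operatorname{dist}(\theta,\reals^k\setminus\Theta)\ge1/j\}
\]
are compact and convex, and they exhaust $\Theta$. For each $j$, fix a compact convex set $\Omega(j)\subset\Theta_\mu$ whose interior contains $\mu(\Theta(j^2))$. For fixed $j$, the following statements hold for all large $i$.
\begin{itemize}
\item[(G1)] The number $j$, the function $|\psi|$ on $\Theta(j^2)$, the functions $|\mu|$, $\|I(\mu)\|$ and $\|I(\mu)^{-1}\|$ on $\Omega(j)$, and the Lipschitz constant of $I$ on $\Omega(j)$ are all at most $\ln i$.
\item[(G2)] $M_\eta(|X|>b_i)\le\exp(-i^{1/9})$ for all $\eta\in\Theta(j^2)$.
\item[(G3)] All points within distance $(b_i+\ln i)/t_i$ of $\mu(\Theta(j))$ lie in $\Omega(j)$.
\end{itemize}
Here (G2) holds because $X$ has uniformly exponential tails when $\eta$ ranges over a compact subset of $\Theta$. Choose integers $j_i\uparrow\infty$, with $\Theta(j_0)$ nonempty, so slowly that (G1)--(G3) hold with $j=j_{i-1}$ for all large $i$. Start from any $\theta_0\in\Theta(j_0)$, write $\mu_i=\mu(\theta_i)$, and define
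\[
Y_i:=\begin{cases}X_i&\text{if }|X_i|\le b_i,\\ \mu_{i-1}&\text{otherwise,}\end{cases}\qquad
\mu_i':=\mu_{i-1}+\frac{Y_i-\mu_{i-1}}{t_i},\qquad
\theta_i:=\mathop{\arg\max}_{\theta\in\Theta(j_i)}\big[\theta\cdot\mu_i'-\psi(\theta)\big].
\]

\begin{lemma}\label{lem:code}
The plug-in code $U$ based on these estimators is consistent. It satisfies $\redundancy^s_{U,T}(n)\le\frac k2\ln n+O(1)$ for all $T\in\model$ and $0<s<\sigma(T,T)$. The code $U'$ of (\ref{eq:repair}) satisfies this bound for all $s>0$.
\end{lemma}
\begin{proof}
Let $T$ have parameter $\tau$ and mean $\nu$. All expectations are under $T$. Put $R_n:=L_U(Z^n)-L_T(Z^n)$ and
\[
d_i:=t_iD(\mu_i\|\nu),\qquad v_i:=t_iD(\mu_i'\|\mu_{i-1}),\qquad A_i:=(\tau-\theta_{i-1})\cdot(X_i-Y_i).
\]
Once $\tau\in\Theta(j_i)$, the optimality of $\theta_i$ gives $(\theta_i-\tau)\cdot(\mu_i'-\mu_i)\ge0$. By convexity of $D(\cdot\|\nu)$, this implies $D(\mu_i\|\nu)\le D(\mu_i'\|\nu)$. For each fixed $i$, both $\mu_i$ and $\mu_i'$ stay in a compact subset of $\Theta_\mu$, so $d_i$ and $v_i$ are bounded. Summing (\ref{eq:step}) with $y=Y_i$ therefore gives
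\begin{equation}\label{eq:master}
R_n+d_n\le C+\sum_{i\le n}A_i+\sum_{i\le n}v_i .
\end{equation}

\emph{Step 1: the terms $v_i$.} Let $i$ be large. By Taylor's theorem,
\[
v_i=\frac1{2t_i}(Y_i-\mu_{i-1})^\top I(\xi)(Y_i-\mu_{i-1})
\]
for some $\xi$ between $\mu_{i-1}$ and $\mu_i'$. By (G1) and (G3), $\xi\in\Omega(j_{i-1})$ and $v_i\le Ci^{-3/4}\ln i$. Hence
\begin{equation}\label{eq:crude}
d_n\le Cn^{1/3}+\sum_{i\le n}A_i-R_n .
\end{equation}
Almost surely only finitely many $A_i$ are nonzero, by the Borel--Cantelli lemma. Also $\inf_nR_n>-\infty$, because $e^{-R_n}$ is a nonnegative martingale. So $D(\mu_n\|\nu)\to0$ almost surely, which proves consistency.

For a finer bound, let $w_i:=\frac1{2t_i}(X_i-\nu)^\top I(\nu)(X_i-\nu)\ind{|X_i|\le b_i}$. For large $i$, (G1) gives
\[
v_i\le w_i+Ci^{-3/4}(\ln i)\big(|\mu_{i-1}-\nu|+i^{-7/8}\big),\qquad
|\mu_{i-1}-\nu|^2\le2d_{i-1}(\ln i)/i .
\]
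Thus $v_i\le w_i+Ci^{-6/5}(1+\sqrt{d_{i-1}})$ for all $i$, and (\ref{eq:master}) gives
\begin{equation}\label{eq:three}
R_n\le C+\sum_{i\le n}A_i+\sum_{i\le n}w_i+C\,\Xi,\qquad\Xi:=\sum_{i\ge1}i^{-6/5}\sqrt{d_i}.
\end{equation}

\emph{Step 2: the ignored outcomes.} Choose $s<s'<s''<\sigma(T,T)$, and put $\eta=\tau+s'(\tau-\theta_{i-1})$. This is a convex combination of $\tau$, with weight $1-s'/s''$, and the point $\tau+s''(\tau-\theta_{i-1})\in\Theta$. So its distance to $\reals^k\setminus\Theta$ is bounded below, while $|\eta|\le Cj_{i-1}$. For large $i$ it follows that $\eta\in\Theta(j_{i-1}^2)$. Then (G1) and (G2) give
\[
E[e^{s'A_i}\mid Z^{i-1}]\le1+e^{\psi(\eta)-\psi(\tau)-s'(\tau-\theta_{i-1})\cdot\mu_{i-1}}M_\eta(|X|>b_i)\le1+e^{C\ln^2i-i^{1/9}} .
\]
For each earlier $i$ the conditional expectation is bounded, by compactness. Therefore
\begin{equation}\label{eq:A}
\sup_nE\exp\Big(s'\sum_{i\le n}A_i\Big)<\infty .
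\end{equation}

\emph{Step 3: the remainder $\Xi$.} Let $\alpha=\frac12\min\{s',1\}$. From (\ref{eq:crude}), (\ref{eq:A}), $Ee^{-R_n}\le1$ and the Cauchy--Schwarz inequality we get $Ee^{\alpha d_n}\le e^{Cn^{1/3}}$. By Jensen's inequality, $E\exp(\alpha d_n/n^{1/3})\le C$. With $\zeta=\sum_ii^{-31/30}$, the variable $\Xi/\zeta$ is a weighted average of the variables $(d_i/i^{1/3})^{1/2}$. Jensen's inequality again gives $E\exp(\alpha\Xi^2/\zeta^2)\le C$. So $Ee^{p\Xi}<\infty$ for all $p$.

\emph{Step 4: conclusion.} The $w_i$ are independent, with $0\le w_i\le Ci^{-3/4}$ and $Ew_i\le k/(2t_i)$. By Hoeffding's lemma, $E\exp(p\sum_{i\le n}w_i)=O(n^{pk/2})$ for every $p>0$. Choose $p$ with $s/s'+2s/p=1$. H\"older's inequality with exponents $s'/s$, $p/s$, $p/s$, applied to (\ref{eq:three}), gives $Ee^{sR_n}=O(n^{sk/2})$.

Finally consider $U'$. On the outcomes with $|X_i|\le b_i$ it loses at most a constant in total, relative to $U$. On any other outcome it loses at most $C+2\ln(i+1)$ relative to $T$, since $\bar M\ge cT$ by (\ref{eq:bayes}). At such a step the left-hand side of (\ref{eq:step}) is $-D(\mu_{i-1}\|\nu)\ge-C\ln^3(i+1)$, by (G1). So (\ref{eq:master}) holds for $U'$ with $A_i$ replaced by $C\ln^3(i+1)\ind{|X_i|>b_i}$. These variables satisfy (\ref{eq:A}) for every $s'$, and the other steps are unchanged.
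\end{proof}

\section{Proofs for the ML Code}\label{sec:mlproofs}
\subsection{Proof of Theorem~\ref{thm:ml}}
By (\ref{eq:tele}) and Lemma~\ref{lem:chernoff}, we have $\expo_U\ge J(s)$ whenever $\ln E_Te^{sV_n}=o(n)$ for all $T\in\model$.

\paragraph{The normal family}
We may take the variance to be $1$. Then $V_n=\frac12\sum_i\xi_i^2/t_{i-1}$, where $\xi_i=\sqrt{t_{i-1}/t_i}\,(X_i-\hat\mu_{i-1})$. Put $u_i=\sqrt{n_0/(t_it_{i-1})}$, so that $\sum_{i\le n}u_i^2=1-n_0/t_n$. If the data have mean $\nu$, the vector $\xi$ is normal with mean $\sqrt{n_0}(\nu-x_0)u$, and its covariance does not depend on $\nu$. If $\nu$ is drawn from $N(x_0,1/n_0)$, the $\xi_i$ are the standardized innovations and are independent standard normal. Hence the covariance given $\nu$ is $\mathrm{Id}-uu^\top$.

So $2V_n$ is the squared norm of a normal vector whose mean has bounded norm and whose covariance is
\[
\Sigma_n=\operatorname{diag}(t_{i-1}^{-1/2})\,(\mathrm{Id}-uu^\top)\operatorname{diag}(t_{i-1}^{-1/2}).
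\]
We have $s\|\Sigma_n\|<1$ if and only if $\operatorname{diag}(t_{i-1}-s)+suu^\top$ is positive definite. Let $n_0<s<n_0+1$. The diagonal part has one negative entry and $n-1$ positive ones, so the matrix has at least $n-1$ positive eigenvalues. By the determinant formula for rank-one updates, the sign of the smallest eigenvalue is opposite to that of
\[
1+s\sum_{i\le n}\frac{u_i^2}{t_{i-1}-s}=n_0f_n(s),\qquad f_n(s):=\frac1{t_n}+\sum_{i\le n}\frac1{t_i(t_{i-1}-s)} .
\]
The sequence $f_n(s)$ increases strictly to $f(s)$. On $(n_0,n_0+1)$ the function $f$ increases from $-\infty$ to $+\infty$, so $\rho$ is well defined.

Since $f_n(\rho)<0$, we have $\|\Sigma_n\|<1/\rho$ for all $n$. For $s<\rho$, the formula for the moment generating function of a normal quadratic form gives $\ln E_Te^{sV_n}\le C(1+\operatorname{tr}\Sigma_n)=O(\ln n)$. Thus $\expo_U\ge J(\rho)$.

Now let $\rho<s<n_0+1$, so that $s\|\Sigma_m\|>1$ for some $m$. Write $V_m^0$ for the homogeneous quadratic part of $V_m$ as a function of the data. There is an $x\in\reals^m$ with $sV^0_m(x)>|x|^2/2$. By (\ref{eq:tele}), the quadratic part of $W_m$ is $V_m^0(x)-(\sum x_i)^2/(2t_m)$. Appending zeros to $x$ does not decrease the first term, and sends the second to zero. So for a larger $m$, the quadratic part of $sW_m+\ln P$ is positive in some direction, and $E_Pe^{sW_m}=\infty$. Lemma~\ref{lem:damage}(c) gives $\expo_U\le J(s)$, and we let $s\downarrow\rho$.

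\paragraph{The Poisson family}
We claim that there is a constant $C$ such that, for every $B\ge1$ and some $C_B$,
\begin{equation}\label{eq:poisV}
V_n\le C_B\ln(n+1)+\sum_{i\le n}(\ln X_i!+CX_i)\ind{X_i>B}.
\end{equation}
Indeed, $D(a\|b)\le(a-b)\ln(a/b)$, so
\[
t_iD(\hat\mu_i\|\hat\mu_{i-1})\le(X_i-\hat\mu_{i-1})\Big(\ln\frac{S_i}{S_{i-1}}-\ln\frac{t_i}{t_{i-1}}\Big)\le X_i\ln\Big(1+\frac{X_i}{S_{i-1}}\Big)+\frac{S_{i-1}}{t_{i-1}^2}.
\]
The last terms sum to at most $C+C\sum_iX_i/t_i$, which has the required form. If $X_i>B$, the first term is at most $X_i\ln(1+X_i/S_0)\le\ln X_i!+CX_i$. The first terms with $X_i\le B$ sum to at most $B\ln(1+nB/S_0)$: deleting the large outcomes from $S_{i-1}$ only increases the logarithms, and they then telescope. This proves (\ref{eq:poisV}).

For $s<1$, the variable $\exp(s\ln X!+sCX)$ is integrable under every Poisson distribution $T$. Letting $B\to\infty$ and using dominated convergence, we find $\ln E_Te^{sV_n}=o(n)$. So $\expo_U\ge J(1)$.

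Conversely, let $a'>a>0$. Consider the prefix that consists of $m=\lfloor n/\ln n\rfloor$ zeros followed by $y=\lceil a'n/\ln n\rceil$. Its probability is $\exp(-a'n+o(n))$. Since $\hat\mu_m=S_0/t_m$, it has $W_{m+1}=y\ln m+O(m+y)=a'n+o(n)$. Letting $a'\downarrow a$, we see that Lemma~\ref{lem:damage}(b) applies with $s=1$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
Put $K_i=\theta_P-\hat\theta_i$ and $K^*=\sup_iK_i$. Let $\mu_K=\mu(\theta_P-K)$, which decreases to $0$ as $K\to\infty$.

\paragraph{The functions $H$ and $\Gamma$}
Since $0$ is in the support of $X$, the function $H$ is finite, and so $\Gamma(r)=o(r)$. If $K_i>K$, then $\sum_{j\le i}X_j<t_i\mu_K-S_0$. This forces $i\ge(S_0-n_0\mu_K)/\mu_K$, and
\[
\ln\frac{M_{\theta_P-K}(Z^i)}{P(Z^i)}=iD(\mu_K\|\mu_P)-K\sum_{j\le i}(X_j-\mu_K)\ge iD(\mu_K\|\mu_P)+K(S_0-n_0\mu_K).
\]
The maximal inequality for nonnegative martingales yields
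\begin{equation}\label{eq:H}
H(K)\ge(S_0-n_0\mu_K)\Big(K+\frac{D(\mu_K\|\mu_P)}{\mu_K}\Big).
\end{equation}
In particular $H(K)\ge S_0K/2$ for large $K$, and so $\Gamma(r)\ge c\sqrt r$ for large $r$.

In a negative binomial family, $\mu_K$ is of order $e^{-K}$. Then (\ref{eq:H}) gives $H(K)\ge ce^K$ for large $K$, and an initial run of zeros gives $H(K)\le Ce^K$. Hence $\Gamma(r)\sim\gamma r/\ln r$.

In the gamma family with shape $\kappa$, we have $\mu_K\sim\kappa/K$ and $D(\mu_K\|\mu_P)\sim\kappa\ln K$. So (\ref{eq:H}) gives $H(K)\ge(1-o(1))S_0K\ln K$. Conversely, $K^*>K$ if the first $m=\lceil(S_0+\eps)/\mu_K\rceil$ outcomes sum to at most $\eps$. This has probability $\exp(-(1+o(1))\kappa m\ln m)$. Thus $H(K)\sim S_0K\ln K$, and minimizing over $K$ gives $\Gamma(r)\sim\sqrt{2S_0\gamma r\ln r}$.

\paragraph{Reduction to the excess codelength}
Let $r=nD(P\|Q)$ and $\Gamma=\Gamma(r)$, and fix a small $\eps>0$. Since $\Gamma=o(n)$, events of probability $O(e^{-cn})$ can be ignored. By the Chernoff bound we may therefore assume that $|\ln(P(Z^n)/Q(Z^n))-r|\le\eps r$. Put $R_n=L_U(Z^n)-L_P(Z^n)$. Then $R_n\ge(1+\eps)r$ is sufficient for an error, and $R_n\ge(1-\eps)r$ is necessary. The increments are
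\begin{equation}\label{eq:incr}
R_i-R_{i-1}=K_{i-1}X_i+\psi(\hat\theta_{i-1})-\psi(\theta_P)\ \ge\ K_{i-1}(X_i-\mu_P).
\end{equation}

\paragraph{Lower bound on $\beta_n$}
Choose $K$ with $H(K)+\gamma r/K\le\Gamma+1$. Then $K\to\infty$, and $r/K\to\infty$ by (\ref{eq:H}). Let $\iota$ be the first $i$ with $K_i>K$. The event $n\le\iota<\infty$ is exponentially unlikely, so $P(\iota<n)\ge\frac12e^{-H(K)}$ for large $n$. Given the past, the event $X_{\iota+1}\ge\mu_P+(1+3\eps)r/K$ has probability at least $\exp(-(1+4\eps)\gamma r/K)$, by Condition~\ref{cond}. By (\ref{eq:incr}), it increases $R$ by at least $(1+3\eps)r$.

By Markov's inequality, $R_j-R_i\ge-\eps r$ for all $0\le i<j\le n$, except on an event of probability at most $n^2e^{-\eps r}$. Applying this before and after the large outcome gives $R_n\ge(1+\eps)r$. Hence $-\ln\beta_n\le(1+4\eps)\Gamma+O(1)$.

\paragraph{Upper bound on $\beta_n$}
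Fix $0<\delta<\mu_P/2$, and let $N=\lceil A\Gamma\rceil=o(n)$. If the constant $A$ is large enough, the Chernoff bound shows that $|\hat\mu_i-\mu_P|\le\delta$ for all $i\ge N$, except with probability $O(e^{-\Gamma})$. Let $\bar K=\gamma r/(\eps\Gamma)$. By the definition of $\Gamma$, we have $P(K^*>\bar K)\le e^{-(1-\eps)\Gamma}$. We exclude these two exceptional events, so that $S_N\le2\mu_Pt_N$ and $S_n\le2\mu_Pt_n$. Note that $\bar K\to\infty$, $\bar K=o(r)$ and $N\bar K=O(r)$. Fix a constant $B$. Three contributions to the sum of the increments (\ref{eq:incr}) are small.

First, the increments with $i>N$ sum to at most $C\delta n$. We choose $\delta$ so that this is at most $\eps r$.

Second, $\hat\mu_{i-1}\le CS_N/i$ for $i\le N$, so
\[
\sum_{i\le N}\big(\psi(\hat\theta_{i-1})-\psi(\theta_P)\big)\le\int_{\theta_P}^{\theta_+}\mu(\theta)\,\#\{i\le N:\hat\mu_{i-1}\ge\mu(\theta)\}\,d\theta\le C\gamma S_N=o(r).
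\]

Third, for any $K>0$, the outcomes $X_i\le B$ with $i\le N$ and $K_{i-1}>K$ sum to at most $t_N\mu_K+B$. Indeed, the last such $i$ has $S_{i-1}<t_N\mu_K$. Integrating over $K$ and using $\mu_K\to0$,
\[
\sum_{i\le N}K_{i-1}X_i\ind{X_i\le B}\le\int_0^{\bar K}(t_N\mu_K+B)\,dK=o(N\bar K)+B\bar K=o(r).
\]

For large $n$, an error therefore requires
\[
K^*\,Y\ge(1-3\eps)r,\qquad\text{where }Y:=\sum_{i\le N}X_i\ind{X_i>B}.
\]
Since $E_Pe^{(1-\eps)\gamma X}<\infty$, we can choose $B$ so large that $P(Y\ge y)\le\exp(\eps\Gamma-(1-\eps)\gamma y)$ for all $y$ and all large $n$. The case $K^*\le1$ then contributes an exponentially small probability. Cover $(1,\bar K]$ by $O(\ln n)$ intervals $(K,(1+\eps)K]$.

The event $\{K^*>K\}$ is decreasing in each $X_i$, and $\{Y\ge y\}$ is increasing. Harris's inequality \cite{Harris60} states that, for independent variables, two such events are negatively correlated. So each interval contributes at most
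\[
e^{-H(K)}\,P\Big(Y\ge\frac{(1-3\eps)r}{(1+\eps)K}\Big)\le\exp\Big(\eps\Gamma-H(K)-(1-5\eps)\frac{\gamma r}K\Big)\le e^{-(1-6\eps)\Gamma}.
\]
As $\Gamma\ge c\sqrt n$, we conclude that $-\ln\beta_n\ge(1-6\eps-o(1))\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:pg}}
Let $\Lambda_n$ be the Poisson codelength minus the geometric one, so that $\beta_n'=P(\Lambda_n\ge0)$. With the convex function $g(b)=(b+1)\ln(b+1)-b$, we have
\begin{equation}\label{eq:tangent}
\ln\big(p_b(x)/q_b(x)\big)=g(b)+g'(b)(x-b)-\ln x! .
\end{equation}
Let $\bar X$ be the sample mean. Applying (\ref{eq:bayes}) to finite sets of parameters shows that both Bayesian codelengths are within $o(n)$ of minus the maximized log-likelihood, uniformly for bounded $\bar X$. For Bayesian codes we thus have, in the same uniform sense,
\begin{equation}\label{eq:LB}
\Lambda_n=\sum_{i\le n}\ln X_i!-ng(\bar X)+o(n).
\end{equation}
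For ML codes, put $D_g(a,b)=g(a)-g(b)-g'(b)(a-b)$. Summing (\ref{eq:tangent}) with $b=\hat\mu_{i-1}$ gives
\begin{equation}\label{eq:LM}
\Lambda_n=\sum_{i\le n}\ln X_i!-t_ng(\hat\mu_n)+n_0g(x_0)+\sum_{i\le n}t_iD_g(\hat\mu_i,\hat\mu_{i-1}).
\end{equation}
Since $0\le g''(b)\le1/b$, the last sum has nonnegative terms and is at most the quantity $V_n$ of the Poisson family.

\paragraph{Upper bound on $\beta_n'$}
Bound $g$ from below by its tangent at $b$. In the Bayesian case this gives $\Lambda_n\le\sum_i\ln(q_b/p_b)(X_i)+o(n)$ on the event $\bar X\le B$. The complement of this event has an arbitrarily large exponent if $B$ is large. The Chernoff bound therefore gives an exponent of at least $F(s)$ for all $s<1$.

In the ML case we get $\Lambda_n\le\sum_i\ln(q_b/p_b)(X_i)+V_n+O(1)$. By (\ref{eq:poisV}),
\[
\beta_n'\le n^{O(1)}\Big(E_P\Big[(q_b/p_b)(X)^s\,e^{s(\ln X!+CX)\ind{X>B}}\Big]\Big)^n .
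\]
The integrand is at most $e^{O(1+X)}(X!)^{2s}$, which is integrable if $s<\frac12$. Letting $B\to\infty$ gives an exponent of at least $F(s)$ for these $s$.

\paragraph{Lower bound on $\beta_n'$}
Let $T$ be a distribution on the nonnegative integers with mean $\nu>0$ and with $G(T):=g(\nu)-E_T\ln X!\ge0$. Consider the event that $X_1=y:=\lceil an/\ln n\rceil$, and that the averages of $X$, $\ln X!$ and $\ln(T/P)(X)$ over the other outcomes are within $o(1)$ of their expectations under $T$. If this $o(1)$ tends to zero slowly enough, the event has $P$-probability $\exp(-n(a+D(T\|P)+o(1)))$.

On this event $\bar X$ and $\hat\mu_n$ tend to $\nu$. Both $\ln X_1!$ and $t_1D_g(\hat\mu_1,x_0)$ equal $y\ln y+O(y)=an+o(n)$. By (\ref{eq:LB}) and (\ref{eq:LM}), in both cases $\Lambda_n\ge n(a/\bar s-G(T)-o(1))$. Letting $a\downarrow\bar sG(T)$, we obtain
\begin{equation}\label{eq:pgupper}
\limsup_{n\to\infty}-\tfrac1n\ln\beta_n'\le D(T\|P)+\bar s\,G(T).
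\end{equation}
For $0\le s<1$, take
\[
\tilde T_s(x)\ \propto\ P(x)\,(q_b/p_b)(x)^s\ \propto\ \frac{(\lambda(1+b)^{-s})^x}{(x!)^{1-s}} .
\]
Its mean is continuous in $(s,b)$ and nonincreasing in $b$. So there is a unique $b$ equal to this mean, and it depends continuously on $s$. For that $b$, (\ref{eq:tangent}) gives
\[
D(\tilde T_s\|P)+sG(\tilde T_s)=-\ln E_P\big[(q_b/p_b)(X)^s\big]\le F(s).
\]
The function $s\mapsto G(\tilde T_s)$ is continuous, and $G(\tilde T_0)=D(p_\lambda\|q_\lambda)>0$. If it vanishes at some $s<\bar s$, then (\ref{eq:pgupper}) with $T=\tilde T_s$ gives the bound $F(s)$. Otherwise it is positive on $[0,\bar s)$, and (\ref{eq:pgupper}) gives the bound $(\bar s/s)F(s)$ for all $0<s<\bar s$. Letting $s\uparrow\bar s$ completes the proof of the formula.

\paragraph{Large $\lambda$}
With $T=P$, (\ref{eq:pgupper}) bounds the exponent by $\bar sD(p_\lambda\|q_\lambda)=\frac{\bar s}2\ln\lambda+O(1)$. For the converse, fix $0<s<\bar s$ and put $\omega(x)=e^{|x-\lambda|/\sqrt\lambda}$, so that $E_P\omega=O(1)$. By H\"older's inequality,
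\[
\sum_xp_\lambda(x)^{1-s}\le(E_P\omega)^{1-s}\Big(\sum_x\omega(x)^{-(1-s)/s}\Big)^s=O(\lambda^{s/2}).
\]
Since $q_\lambda\le1/\lambda$, the choice $b=\lambda$ gives $F(s)\ge\frac s2\ln\lambda-O(1)$. As $s<\bar s$ was arbitrary, the exponent is asymptotic to $\frac{\bar s}2\ln\lambda$. \qed

\section{Conclusion and Future Work}
We have obtained two kinds of results.
\begin{enumerate}
\item In every regular exponential family, the best error exponent of a consistent plug-in code is a R\'enyi divergence whose order depends on the symmetry of the natural parameter space. It equals Stein's exponent only if that space is all of $\reals^k$, and it is zero for many standard families. A vanishing correction outside the model restores Stein's exponent.
\item The ML code can be worse than this optimum. We found its exact rate for the normal location, Poisson, negative binomial and gamma families, and for selection between the Poisson and geometric models on Poisson data.
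\end{enumerate}
Two questions remain open. Theorem~\ref{thm:pg} shows that the plug-in exponent is strictly smaller than the Bayesian one for large $\lambda$, but we have not proved this for every $\lambda$. Also, Theorem~\ref{thm:rate} covers one-parameter families only. In higher dimensions Theorem~\ref{thm:main} tells us when the exponent vanishes, and the exact subexponential rate of the ML code is unknown to us.

\end{document}
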